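# Efficient Probabilistic Reasoning in All Models with Low-Dimensional Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast belief updating is known for several unrelated kinds of models, such as polytrees with selector variables and determinantal processes. We show that a single statistical property implies tractability. Suppose that the posteriors which soft evidence can induce on any $m$ variables form a family of dimension at most $Cm^c$. Then beliefs can be updated exactly by an arithmetic circuit of size $K\cdot N^{O(c^2)}$, where $N$ is the total number of variable values and $K$ depends only on $C$ and $c$. No graph or factorization is assumed, and the exponent is optimal up to a constant factor. As a result, every class of distributions over bounded domains that is closed under soft evidence and marginalization either has circuits of polynomial size, or requires size at least $2^n-1$ on $n$ variables for every $n$. The classification uses no complexity assumption.

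## 1. Introduction

Belief updating in Bayes networks is hard in general [9], so much effort has gone into finding tractable classes of models. Some classes restrict the topology [22], some exploit local structure such as context-specific independence [4], and some have no useful graph at all [19]. Each comes with its own algorithm.

Domshlak and Shimony [11] added to a polytree a *selector*, a common parent that forces at most one variable. Although the selector has $O(n)$ values, they update beliefs in linear time. They ask whether further selectors can be added without raising the exponent, whether other topologies and other forms of mutual exclusion can be handled, and whether such algorithms can be found automatically. Behind these questions lies a more basic one: what property of a model makes belief updating easy?

Their derivation suggests a candidate. However much evidence is entered, and wherever the selection falls, the effect on a node passes through a bounded number of quantities. The posterior of $m$ variables therefore has only $O(m)$ degrees of freedom. This property mentions neither a graph nor an algorithm, and it is a natural by-product of message passing. Our main contribution is the converse: *few degrees of freedom always yield an efficient updating scheme.* Specifically:

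- If the posterior of any $m$ variables has at most $Cm^c$ degrees of freedom, updating takes polynomial time after compilation, with exponent $O(c^2)$. The constant $C$, which absorbs the treewidth and the number of selectors, does not enter the exponent (Theorem 2). Quadratic dependence on $c$ is necessary (Theorem 4).
- For classes closed under soft evidence and marginalization, this is the only source of tractability. Such a class is either polynomial or exponential, and it is polynomial as soon as it saves *one* parameter at *one* size (Theorem 3).
- One procedure compiles all these models from polynomially many probability queries, without being told their structure (Theorem 5).

Section 2 gives the definitions. Section 3 develops the updating method, with an exponent that still depends on $C$. Section 4 removes this dependence and derives the classification. Section 5 discusses applications and related work. The longer proofs are in the Appendix.

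## 2. Problem Definition

Let $P$ be a distribution over finite-valued variables $X_1,\dots,X_n$. An *atom* is an event $X_i=x$. We number the atoms $1,\dots,N$, so that $N$ is the sum of the domain sizes. *Soft evidence* is a vector $y$ of positive likelihoods, one for each atom. The *network polynomial* [10] and the posterior are

$$F(y)=\sum_{\mathbf x}P(\mathbf x)\prod_{v\text{ true in }\mathbf x}y_v ,\qquad P_y(\mathbf x)=\frac{P(\mathbf x)}{F(y)}\prod_{v\text{ true in }\mathbf x}y_v .$$

A *circuit for* $P$ computes the polynomial $F$ from $y$ and real constants, using binary additions and multiplications. Its size is the number of nodes, including leaves. The circuit also handles conjunctive evidence, where $y$ is a 0/1 vector. All first derivatives of $F$, and hence all posterior marginals, can be computed with constant-factor overhead [3, 10]. We therefore measure the cost of belief updating by circuit size.

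For a set $A$ of atoms, the posterior distribution of their truth values is a point in a simplex of dimension $2^{|A|}-1$. As $y$ varies, these points form a semi-algebraic set, whose dimension we denote by $\dim_P(A)$. The *posterior dimension* of $P$ is the function

$$\delta_P(m)=\max_{|A|\le m}\dim_P(A).$$

Since $m$ atoms involve at most $m$ variables, any bound on the dimension of the posteriors of $m$ variables also bounds $\delta_P(m)$. We call $A$ *free* if $\dim_P(A)=2^{|A|}-1$, that is, if its posteriors contain an open subset of the simplex. Subsets of free sets are free.

A class $\mathcal P$ of distributions is *closed* if, for every $P\in\mathcal P$ and all soft evidence $y$, the marginal of $P_y$ on any nonempty set of variables is in $\mathcal P$. Thus the result of a query is again a model of the same kind. Our problem is to determine which closed classes are tractable, and with what exponent.

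We need an algebraic form of these notions. For any multilinear polynomial $F$ and set $I$ of atoms, let $\mu_I$ be the sum of the terms of $F$ that contain $y_v$ for all $v\in I$. Then $\mu_\emptyset=F$, and

$$y_v\,\frac{\partial \mu_I}{\partial y_v}=\mu_{I\cup\{v\}} .\tag{1}$$

We say that $I$ *depends on* a family $\mathcal B$ of sets if $\mu_I$ is algebraic over the field $\mathbb R(\mu_J:J\in\mathcal B)$. Dependence is transitive. A family is *independent* if its polynomials $\mu_J$ are algebraically independent. Let $\tau(A)$ be the largest size of an independent family of subsets of $A$.

Two standard facts are used throughout.

- *The Jacobian criterion.* Real polynomials or rational functions are algebraically independent exactly when their gradients are linearly independent over $\mathbb R(y)$. In particular, fixing some of the $y_v$ with $v\notin A$ cannot increase $\tau(A)$.
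- *Counting constants.* Over a fixed set of inputs, the polynomials with circuits of size at most $S$ lie in a finite union of polynomial images of $\mathbb R^S$. Hence a semi-algebraic family of polynomials of dimension $r$ has a member that requires size at least $r$.

For a network polynomial, $\mu_I/F$ is the posterior probability that all atoms of $I$ hold. These ratios, for nonempty $I\subseteq A$, are affine coordinates on the simplex. They are unchanged when $y$ is scaled, whereas $F$ is homogeneous of degree $n$, so $F$ is transcendental over them. Therefore

$$\tau(A)=\dim_P(A)+1. \tag{2}$$

## 3. Updating without Large Free Sets

Our plan is to start from fixed evidence, where the answers are precomputed, and move continuously to the actual evidence. By Eq. 1, the change in $\mu_I$ is governed by the quantities $\mu_{I\cup\{v\}}$. Their change is governed by still larger sets, and so on. Algebraic dependence lets us cut off this expansion exactly.

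Order the sets of atoms by the number $\sum_{v\in I}2^v$. If $J$ precedes $I$ and $v\notin I$, then both $J$ and $J\cup\{v\}$ precede $I\cup\{v\}$.

**Lemma 1** *If $I$ depends on $\mathcal B$, then for every set $Q$, the set $I\cup Q$ depends on $\{J\cup Q' : J\in\mathcal B,\ Q'\subseteq Q\}$.*

**Lemma 2** *If $\tau(A)<2^{|A|}$, then $A$ depends on its proper subsets.*

A *step* is a triple $(A,\mathcal B,I)$, where $\mathcal B$ is an independent family of subsets of $A$, and $I\subseteq A$ depends on $\mathcal B$. Its *inputs* are the members of $\mathcal B$, and its *output* is $I$. A *schedule* consists of a family $\mathcal S$ of *core* sets, including $\emptyset$, and a sequence of steps, such that:

1. Every input of a step is a core set or the output of an earlier step.
2. For every core set $I$ and atom $v$, the set $I\cup\{v\}$ is a core set or an output.

We discard any step whose output is a core set or an earlier output.

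A schedule only asserts that certain polynomial relations exist. These may be enormous, and we never construct them. Instead, each step finds evidence on a few atoms that has the same effect on its inputs as the actual evidence.

For each step, choose a set $Z$ of $|\mathcal B|$ atoms such that the determinant of $(\partial\mu_J/\partial y_v)_{J\in\mathcal B,\,v\in Z}$ is a nonzero polynomial. Choose a positive vector $a$ at which none of these determinants vanishes, and let $M$ denote the matrix of the step evaluated at $a$. Each step maintains its own vector $z$, supported on $Z$. We write $\mu_{\mathcal B}$ for the vector $(\mu_J)_{J\in\mathcal B}$.

Given the actual evidence $y^*$, put $y(t)=a+t(y^*-a)$. By Eq. 1,

$$\frac{d}{dt}\,\mu_I(y(t))=\sum_{v}\lambda_v(t)\,\mu_{I\cup\{v\}}(y(t)),\qquad \lambda_v(t)=\sum_{j\ge0}(-t)^j\Big(\frac{y^*_v-a_v}{a_v}\Big)^{j+1}. \tag{3}$$

The algorithm in Figure 1 solves this system in formal power series, with $u_I$ standing for $\mu_I(y(t))$. It divides only by constants, so it is valid for every $y^*$.

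> **Continuation**$(y^*)$, with all series taken modulo $t^{N+1}$
>
> 1. Set $u_I=\mu_I(a)$ for every core set and every output. Set $z=0$ in every step.
> 2. Repeat $N$ times:
>    - For all core sets $I$ at once, set $u_I=\mu_I(a)+\int_0^t\sum_v\lambda_v\,u_{I\cup\{v\}}\,dt$.
>    - For each step $(A,\mathcal B,I)$ in order, set $z=z+M^{-1}\big(u_{\mathcal B}-\mu_{\mathcal B}(a+z)\big)$, and then $u_I=\mu_I(a+z)$.
> 3. Return the sum of the coefficients of $u_\emptyset$.

Figure 1: Algorithm for evaluating $F$ from a schedule.

**Lemma 3** *Let $F$ be multilinear in $N$ variables, with a schedule of $L$ steps whose inputs and outputs have at most $k$ atoms. Let $w\ge1$ satisfy $|A|+\tau(A)\le w$ in every step. Suppose that every polynomial obtained from $F$ by fixing all but at most $w$ variables has a circuit of size at most $T$. Then* Continuation *returns $F(y^*)$, and yields a circuit of size*

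$$O\big(N^3\,(N|\mathcal S|+2^k w^2\,T L)\big).$$

**Theorem 1** *If $P$ has no free set of more than $s$ atoms, then $\delta_P(m)<\sum_{j\le s}\binom mj$ for all $m$, and $P$ has a circuit of size $2^{O(2^s)}N^{s+4}$.*

**Proof:** By Eq. 2 and Lemma 2, every set of more than $s$ atoms depends on its proper subsets. By induction it depends on its subsets of size at most $s$, which gives the first claim.

Take as the core all sets of at most $s$ atoms. For each set $A$ of $s+1$ atoms use the step $(A,\mathcal B,A)$, where $\mathcal B$ is a maximal independent family of proper subsets of $A$. Apply Lemma 3 with $k=s+1$, $w=s+1+2^{s+1}$, and the trivial bound $T=O(2^w)$. □

Neither factor can be much improved. Distributions over $n$ bits with at most $s\ge1$ ones have no free set of $s+1$ atoms, and by counting constants some of them require size $\binom ns$. For the first factor, note that the posteriors of any distribution over $n$ bits depend on only $n$ likelihood ratios. Its largest free set thus has size $s$ with $2^s\le n+1$, yet some such distributions require size $2^n-1$.

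## 4. Updating with Polynomial Posterior Dimension

A bound $\delta_P(m)\le Cm$ only limits free sets to about $\log_2 C$ atoms. If $C$ grows exponentially with the number of selectors, Theorem 1 puts that number in the exponent, just as cutset conditioning does. We now construct a much smaller core. Its steps involve about $\sqrt N$ atoms, and are carried out by recursively constructed circuits.

Fix an integer $c\ge1$ and a constant $C\ge1$. Let $F$ be any multilinear polynomial in $N$ variables such that

$$\tau(A)\le C|A|^c\quad\text{for all nonempty }A. \tag{4}$$

In this section, constants hidden by $O(\cdot)$ outside exponents may depend on $C$ and $c$. Choose $k$ such that $2^j>Cj^c$ for all $j\ge k$, and put

$$\gamma=\lceil N^{1/(4c)}\rceil,\qquad g=\gamma^2,\qquad\text{so that}\quad g^c=O(\sqrt N).$$

### 4.1 Reducing a set within its blocks

Let $U$ be a set of atoms. Fix a partition of $U$ into $\lceil |U|/g\rceil$ blocks of at most $g$ atoms each. For $I\subseteq U$, let $\hat I$ be the union of the blocks that meet $I$. We call $I$ *reduced in $U$* if it is empty, or if it does not depend on the subsets of $\hat I$ that precede it.

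**Lemma 4** *The reduced sets have the following properties.*

1. *Subsets of reduced sets are reduced, and reduced sets have fewer than $k$ atoms.*
2. *Every $I\subseteq U$ depends on the reduced subsets of $\hat I$ that precede or equal $I$.*
3. *If $B$ is a union of $j\ge1$ blocks, at most $C(jg)^c$ reduced sets $I$ have $\hat I=B$.*

### 4.2 Confining the reduced sets

The number of reduced sets may still have an exponent that grows with $k$, since there are many ways to choose the blocks. The key observation is that $2c$ atoms of a reduced set confine all its other atoms to a much smaller part of $U$.

**Lemma 5** *Let $N$ be sufficiently large in terms of $C$ and $c$, and let $|U|>g$. One can assign to each $R\subseteq U$ with $|R|\le 2c$ a set $U_R\subseteq U$ with $|U_R|\le|U|/\gamma$, so that every reduced set $J$ has a subset $R$ with $|R|\le2c$ and $J\setminus R\subseteq U_R$.*

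We can now set $R$ aside, partition $U_R$ into new blocks, and reduce $J\setminus R$ again. By Lemma 1, the reduction carries over when the atoms set aside are put back. The process ends after at most $4c$ rounds, whatever the value of $k$.

### 4.3 The algorithm

**Theorem 2** *For every integer $c\ge1$ and every $C$ there is a constant $K$ such that every distribution $P$ with $\delta_P(m)\le Cm^c$ for all $m$ has a circuit of size at most $KN^{33c^2}$.*

**Proof:** By Eq. 2, the network polynomial satisfies Eq. 4 after increasing $C$ by one. We prove the bound for all multilinear polynomials satisfying Eq. 4. Let $T(N)$ be the largest circuit size required by such a polynomial in at most $N$ variables. Since $T(N)=O(2^N)$, we may assume that $N$ is large.

*The core.* Build a tree whose nodes are pairs $(Q,U)$ of sets of atoms, with root $(\emptyset,\{1,\dots,N\})$. A node is a leaf if $|U|\le g$. Otherwise it has a child $(Q\cup R,\,U_R)$ for every $R\subseteq U$ with $|R|\le2c$, as in Lemma 5. The depth is at most $4c$. Hence $|Q|\le8c^2$ at all nodes, and there are $O(N^{8c^2})$ leaves.

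The core consists of all sets $Q'\cup J$, where $(Q,U)$ is a leaf, $Q'\subseteq Q$, and $J$ is reduced in $U$. At a leaf, $U$ has at most one block. By Lemma 4, $|\mathcal S|=O(N^{8c^2+1/2})$, and every core set has fewer than $k_1=k+8c^2$ atoms.

*The steps.* Say that a set *fits* the node $(Q,U)$ if it has the form $Q'\cup I$ with $Q'\subseteq Q$, $I\subseteq U$ and $|I|\le k_1$. By Lemmas 4(2) and 1, such a set depends on the family

$$\{Q''\cup J:\ Q''\subseteq Q',\ J\subseteq\hat I,\ J\text{ reduced in }U\}.$$

Take a maximal independent subfamily $\mathcal B$, and form the step $(A,\mathcal B,Q'\cup I)$ with $A=Q\cup\hat I$. Since $|A|\le8c^2+k_1g$, both $|\mathcal B|$ and $|A|+\tau(A)$ are $O(\sqrt N)$.

At a leaf, all inputs of this step are core sets. At any other node, Lemma 5 shows that each input fits some child, and we first derive it there in the same way. The recursion has depth at most $4c$ and branching $O(\sqrt N)$. So any set that fits the root is derived from the core in $O(N^{2c})$ steps.

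Every one-atom extension of a core set fits the root. We thus obtain a schedule with $L=O(N^{8c^2+2c+3/2})$ steps, whose inputs and outputs have at most $k_1+8c^2$ atoms.

*The size.* Fixing variables preserves Eq. 4. We may therefore apply Lemma 3 with $w=O(\sqrt N)$ and $T=T(w)$. Since $8c^2+2c+11/2\le16c^2$, this gives

$$T(N)\le K_0\,N^{16c^2}\,T\big(\lfloor K_0\sqrt N\rfloor\big)$$

for a constant $K_0$. Suppose that $T(N')\le KN'^{\,33c^2}$ for all $N'<N$. The right-hand side is then at most $K\,K_0^{1+33c^2}N^{32.5c^2}$. This is at most $KN^{33c^2}$ once $N$ exceeds a threshold independent of $K$. Choose $K$ to cover the values below that threshold. □

### 4.4 Classification of closed classes

For a nonempty class $\mathcal P$, let $\delta(m)$ be the maximum of $\delta_P(m)$ over its members. Let $\sigma(n)$ be the largest circuit size required by a member with at most $n$ variables. Define the exponents

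$$\alpha=\limsup_{m\to\infty}\frac{\log(1+\delta(m))}{\log m},\qquad \beta=\limsup_{n\to\infty}\frac{\log\sigma(n)}{\log n}.$$

**Theorem 3** *Let $\mathcal P$ be a nonempty closed class with bounded domain sizes. Exactly one of the following holds.*

1. *Members of $\mathcal P$ have free sets of every size, and $\sigma(n)\ge2^n-1$ for every $n$.*
2. *Both $\delta$ and $\sigma$ are polynomially bounded, and $\alpha\le\beta\le33(\alpha+1)^2$.*

*In particular, the second case holds if, for a single $k$, the members with $k$ variables are covered by countably many smooth families with fewer than $2^k-1$ real parameters each.*

**Proof:** Let $P\in\mathcal P$, and let $A$ be a nonempty set of at most $m$ atoms. The marginals of $P_y$ on the variables of $A$ are members of $\mathcal P$, and form a semi-algebraic family of dimension at least $\dim_P(A)$. By counting constants, $\delta(m)\le\sigma(m)$.

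If there are free sets of every size, this gives the first case. Otherwise Theorem 1 bounds both functions by polynomials, since $N=O(n)$. The inequality $\delta\le\sigma$ gives $\alpha\le\beta$, and Theorem 2 with $c=\lfloor\alpha\rfloor+1$ gives the upper bound.

Finally, a free set of $k$ atoms involves $k$ distinct variables, and its posteriors have positive measure in a simplex of dimension $2^k-1$. Countably many smooth families with fewer parameters cover only a set of measure zero. □

The square in the exponent is unavoidable. It already appears for dependent selectors that each force a bounded number of variables, two extensions proposed in [11].

**Theorem 4** *For every even $c\ge4$ there is a closed class over binary variables with $\delta(m)=O(m^c)$ and $\beta\ge c^2/4$.*

### 4.5 Extensions

So far the circuits have only been shown to exist. Finding them requires some access to $P$, since a short description may conceal a probability that is hard to compute. It suffices to have any procedure, however slow, that returns the probability of given evidence.

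**Theorem 5** *A randomized algorithm, given $C$, $c$ and an oracle for the network polynomial of a distribution as in Theorem 2, finds a circuit of the size stated there with probability at least $2/3$. It uses $K'N^{O(c^2)}$ oracle calls and arithmetic operations, where $K'$ depends only on $C$ and $c$.*

Closure under conjunctive evidence alone is not enough for Theorem 3. Let $X_i=(U_i,V_i)$ be pairs of bits. For a bit $b$ and any Boolean function $h$, take the uniform distribution on the assignments with

$$\textstyle\bigoplus_i U_i=b,\qquad \bigoplus_i V_i=h(U_1,\dots,U_n).$$

All proper marginals are uniform, and observing a variable leaves a distribution of the same form on the others. There are finitely many such distributions for each $n$, so there are no continuous parameters. Yet evaluating them amounts to evaluating arbitrary Boolean functions of $n-1$ bits.

## 5. Discussion

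We first place some familiar models in the classification, and then turn to related work and open questions.

### 5.1 Applications

*Networks with selectors.* Take a network of bounded treewidth and domain size, with $r$ independent root selectors whose conflicts are resolved by a fixed priority. In a join tree of degree three, attach each selector value to the node holding the table it overrides, and attach the null values anywhere. A message is indexed by the separator and by the set of selectors whose value lies on the sending side. It therefore has $O(2^r)$ entries.

Now attach $m$ given atoms as leaves, absorb the evidence, sum out the branches with no such leaf, and contract paths. What remains is $O(m)$ tables of size $2^{O(r)}$. Hence $c=1$ for every $r$. Here the join tree itself is faster than our circuit. Theorem 2 shows that an exponent independent of $r$ already follows from the count of degrees of freedom. The same holds for any other form of mutual exclusion that preserves this count.

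*Directed-path singly connected networks.* Take $k$ independent uniform bits, and for each nonempty subset of them add a separate tree of binary AND nodes. Soft evidence on the outputs produces every positive distribution on the $k$ bits. The closure of this topology thus falls in the first case of Theorem 3. This agrees with the restriction to null evidence for these networks in [11]. The lower bound concerns the closure: a large network may be easy relative to its own size while its small posteriors are not.

*Models without a graph.* Determinantal processes [19], including weighted spanning trees [7], remain determinantal under soft evidence. The posterior of $m$ variables is given by an $m\times m$ matrix, so $c=2$ suffices. Spanning trees require exponentially large sum-product networks [21], so the use of subtraction in our circuits is essential.

*Mixtures and limits.* By the Jacobian criterion, $\tau(A)$ is subadditive under sums of polynomials, and upper bounds on it survive limits. Mixtures of a bounded number of the above models, and all their limits, therefore have $c\le2$. Theorem 5 compiles all of them with one absolute exponent, without knowing the components or their types.

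### 5.2 Related work

Earlier classifications restrict how a class is described. For classes defined by graphs with arbitrary tables, bounded treewidth is essentially necessary under suitable hypotheses [8, 20]. For networks assembled from a fixed library of tables, Holant dichotomies separate polynomial time from #P-hardness, and one has recently been announced for every finite domain [25]. Theorem 3 allows the topology and the tables to be constrained together in any way, and its lower bound is unconditional. In return, it concerns compiled circuits and requires closure. The relation between soft evidence and circuits for the network polynomial is studied in [5, 10].

The closest mathematical precedent we know is the work of Draisma and Kuttler [13] and Draisma and Eggermont [12] on families of tensors closed under contraction. There, an equation on small tensors is propagated to large ones and solved for a leading coordinate. They obtain equations of bounded degree, and in [12] a membership test that is polynomial in the size of the full tensor. In our setting that size is exponential in $n$. Reconstruction from evaluations is known for particular models, such as read-once determinants [2]. It can recover a model of the original form, which Theorem 5 does not attempt.

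Several of our tools are classical. Lemmas 1 and 2 use the leading-derivative argument of differential algebra [18], and the first claim of Theorem 1 is an analogue of the Sauer–Shelah lemma [23]. Kalorkoti [15] used a transcendence degree similar to $\tau$ to prove formula *lower* bounds. Solving for power series around a generic point follows Kaltofen [16]. Lemma 5 is in the spirit of the container method of Kleitman and Winston [17]. The use of random complexes in Theorem 4 follows Bukh and Goaoc [6]. To our knowledge, it has not been shown before that a bound on posterior dimension alone implies small circuits.

### 5.3 Possible generalizations

The constant 33 has not been optimized. However, linear dimension alone cannot give linear time. Distributions over $n$ bits with at most two ones have $\delta_P(m)=O(m)$, and some require size $\Omega(n^2)$. Characterizing the closed classes with linear-time updating remains open.

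We count exact arithmetic operations, and make no claim about numerical stability. An approximate theory would need a different criterion, since a free set may have all its posteriors in a tiny ball. It is also open whether every tractable closed class can be assembled from trees, determinants and counting constraints, by analogy with the structure theory of minor-closed graph classes [14].

## 6. Summary

We examined the number of degrees of freedom with which evidence can influence a set of variables. If this number is polynomial in the size of the set, belief updating can be compiled into a circuit of polynomial size. The exponent is at most quadratic in the degree of the polynomial, and this is optimal.

For classes closed under soft evidence and marginalization, the condition is also necessary, and no class lies between polynomial and exponential cost. Bounded treewidth, selectors and determinants are different ways of meeting this one condition.

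## Appendix

**Proof of Lemma 1:** By induction on $|Q|$ it suffices to treat $Q=\{v\}$. Take the minimal polynomial of $\mu_I$ over $\mathbb R(\mu_{\mathcal B})$ and clear denominators. This gives a real polynomial $p$ with $p(\mu_I,\mu_{\mathcal B})=0$. Its derivative $p_0$ in the first argument satisfies $p_0(\mu_I,\mu_{\mathcal B})\ne0$, since the characteristic is zero. Apply $y_v\,\partial/\partial y_v$ and use Eq. 1:

$$p_0(\mu_I,\mu_{\mathcal B})\,\mu_{I\cup\{v\}}+\sum_{J\in\mathcal B}p_J(\mu_I,\mu_{\mathcal B})\,\mu_{J\cup\{v\}}=0,$$

where the $p_J$ are the other partial derivatives. Hence $\mu_{I\cup\{v\}}$ lies in the field generated by $\mu_I$, the $\mu_J$ and the $\mu_{J\cup\{v\}}$. As $\mu_I$ is algebraic over the $\mu_J$, the lemma follows. □

**Proof of Lemma 2:** The subsets of $A$ are not independent, so some $I\subseteq A$ depends on the subsets of $A$ that precede it. By Lemma 1 and the property of the order, the same holds for $I\cup\{v\}$ whenever $v\in A\setminus I$. Adding atoms one at a time, we reach $A$. □

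**Proof of Lemma 3:** Consider one step. Since $M$ is invertible, the functions $\mu_{\mathcal B}$ together with the $y_v$, $v\notin Z$, are analytic coordinates near $a$. By the Jacobian criterion, the gradient of $\mu_I$ lies in the span of the gradients of $\mu_{\mathcal B}$ throughout a neighborhood of $a$. In the new coordinates, $\mu_I$ therefore does not vary with the $y_v$, $v\notin Z$. Thus

$$\mu_I(y)=\varphi(\mu_{\mathcal B}(y))\tag{5}$$

near $a$, for an analytic function $\varphi$. This is an identity of Taylor series. It remains valid when $y$ is a vector of formal series in $t$ with constant term $a$.

For $z$ supported on $Z$, write $\mu_{\mathcal B}(a+z)=\mu_{\mathcal B}(a)+Mz+q(z)$, where all terms of $q$ have degree at least two. The update of $z$ in Figure 1 is then

$$z\ \mapsto\ M^{-1}\big(u_{\mathcal B}-\mu_{\mathcal B}(a)-q(z)\big). \tag{6}$$

If $z$ and $z'$ have zero constant term and agree modulo $t^r$, then $q(z)$ and $q(z')$ agree modulo $t^{r+1}$. Hence, for $u_{\mathcal B}=\mu_{\mathcal B}(y(t))$, the map in Eq. 6 has a unique fixed point $\bar z$ with zero constant term. It satisfies $\mu_{\mathcal B}(a+\bar z)=\mu_{\mathcal B}(y(t))$. By Eq. 5, it also satisfies $\mu_I(a+\bar z)=\mu_I(y(t))$.

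We claim that after $r$ rounds, every $u_I$ equals $\mu_I(y(t))$ and every $z$ equals its $\bar z$, modulo $t^{r+1}$. This holds for $r=0$. In the next round, Eq. 3 and integration make the core series correct modulo $t^{r+2}$. When a step is reached, its inputs are correct modulo $t^{r+2}$ and its $z$ is correct modulo $t^{r+1}$. By Eq. 6 the new $z$, and then the output, are correct modulo $t^{r+2}$. This proves the claim.

Since $F(y(t))$ has degree at most $N$ in $t$, it equals $u_\emptyset$ after $N$ rounds. The sum of its coefficients is $F(y(1))=F(y^*)$.

For the size, inclusion-exclusion gives

$$\mu_J(y)=\sum_{J'\subseteq J}(-1)^{|J'|}\,F(y)\big|_{y_v=0\text{ for }v\in J'} . \tag{7}$$

For $J\subseteq A$ and $y=a+z$, each term is a value of $F$ with the variables outside $A\cup Z$ fixed at $a$. As $|A\cup Z|\le w$, each term costs at most $T$ operations on series. A step therefore costs $O(2^kw^2T)$ such operations per round, and the core costs $O(N|\mathcal S|)$. There are $N$ rounds, and an operation on series costs $O(N^2)$ nodes. □

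**Proof of Lemma 4:** (1) Suppose that $I$ is not reduced, and let $v\in U\setminus I$. By Lemma 1, $I\cup\{v\}$ depends on subsets of $\hat I\cup\{v\}$ that precede it, so it is not reduced either. A set of at least $k$ atoms depends on its proper subsets, by Eq. 4 and Lemma 2.

(2) Use induction along the order. The claim is trivial if $I$ is reduced. Otherwise $I$ depends on earlier sets $J\subseteq\hat I$, and each of these has $\hat J\subseteq\hat I$.

(3) Among the reduced sets with $\hat I=B$, none depends on the earlier ones. They are therefore independent, and their number is at most $\tau(B)\le C(jg)^c$. □

**Proof of Lemma 5:** Define the *height* $H(R)$ of a reduced set $R$ by induction from larger sets to smaller ones. It is the largest $r\ge1$ for which at least $|U|/\gamma$ atoms $v\in U\setminus R$ make $R\cup\{v\}$ a reduced set of height at least $r-1$. If there is no such $r$, the height is zero.

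We first show that all heights are at most $2c$. Suppose that $H(R)\ge r=2c+1$. Choosing atoms one at a time gives at least $(|U|/\gamma)^r$ sequences of $r$ distinct atoms whose union with $R$ is reduced. By Lemma 4(1), the atoms of each sequence form a reduced set.

On the other hand, such a sequence is specified by its sequence of blocks, its underlying set, and an ordering. There are at most $2|U|/g$ blocks. Lemma 4(3) therefore gives

$$\Big(\frac{|U|}{\gamma}\Big)^r\le\Big(\frac{2|U|}{\gamma^2}\Big)^r\,C\,(r\gamma^2)^c\,r!\,.$$

This simplifies to $\gamma\le2^r\,C\,r^c\,r!$, which is false for large $N$.

For reduced $R$, define

$$U_R=\{v\in U\setminus R:\ R\cup\{v\}\text{ is reduced and }H(R\cup\{v\})\ge H(R)\},$$

and for other $R$ put $U_R=\emptyset$. We have $|U_R|<|U|/\gamma$, since otherwise the height of $R$ would be at least $H(R)+1$.

Given a reduced set $J$, start with $R=\emptyset$. While some $v\in J\setminus R$ lies outside $U_R$, add it to $R$. All subsets of $J$ are reduced, so each addition strictly lowers the height. After at most $2c$ additions, $J\setminus R\subseteq U_R$. □

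**Proof of Theorem 4:** Put $q=c/2$. Let $G$ be a random graph on $\ell$ vertices with edge probability $p=\ell^{-1/q}$. We use the standard second-moment result that, for fixed $q$ and $p\,\ell^{2/(q-1)}\to\infty$, the number of $q$-cliques is at least half its expectation with probability tending to one [1, Chapter 4]. Here the expectation is $\Theta(\ell^{(q+1)/2})$.

For $m\le\ell^{1/c}$, a given set of $m$ vertices spans at least $4qm$ edges with probability at most

$$\binom{\binom m2}{4qm}p^{4qm}\le(mp)^{4qm}\le\ell^{-2m}.$$

By a union bound, with probability tending to one no set of at most $\ell^{1/c}$ vertices is that dense. For each large $\ell$, fix a graph with both properties. Every nonempty set of at most $\ell^{1/c}$ vertices then has a vertex with fewer than $8q$ neighbors in the set. Removing such vertices one at a time shows that a set of $m\le\ell^{1/c}$ vertices contains at most $1+2^{8q}m$ cliques, counting the empty one.

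Take $c$ disjoint copies of $G$, with one binary variable for each vertex. In each copy, a hidden selector chooses a $q$-clique and sets its variables to one. All other variables are zero. The joint distribution of the $c$ selectors ranges over a simplex of dimension $\Omega(\ell^{c(q+1)/2})$. By counting constants, some choice gives a distribution $P_\ell$ on the $c\ell$ variables that requires size $\Omega(\ell^{c^2/4})$.

If $m\le\ell^{1/c}$, any $m$ variables have at most $(1+2^{8q}m)^c$ joint values of positive probability, so $\delta_{P_\ell}(m)=O(m^c)$. If $m>\ell^{1/c}$, the dimension is at most the number of entries of $y$, which is $2c\ell\le2c\,m^c$.

Let $\mathcal P$ consist of all marginals of all posteriors of the distributions $P_\ell$. This class is closed. The posteriors of its members are marginals of posteriors of the $P_\ell$, so $\delta(m)=O(m^c)$. Since it contains every $P_\ell$, we have $\beta\ge c^2/4$. □

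**Proof of Theorem 5:** We carry out the construction in the proof of Theorem 2. By Eqs. 1 and 7, the gradient of $\mu_I$ at a positive point costs $O(2^{|I|}N)$ oracle calls. Each dependence test, and each choice of $\mathcal B$ and $Z$, is made by Gaussian elimination on gradients at a fresh random point of $\{1,\dots,W\}^N$. The point $a$ is drawn in the same way.

A test or choice fails only if the point is a zero of a particular nonzero minor, of degree at most $N^2$. This has probability at most $N^2/W$ [24]. The same bound applies to $a$ for each step.

The reduced subsets of a union of at most $k_1$ blocks can be listed in increasing order. By Lemma 4(1), the only candidates are one-atom extensions of reduced sets already found. By Lemma 4(2), a candidate $I$ need only be tested against the earlier reduced subsets of $\hat I$. By Lemma 4(3), the list has length $O(\sqrt N)$. Producing it thus takes polynomial time with an absolute exponent.

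Whether $H(R)\ge r$ is determined by the reduced sets of at most $|R|+r$ atoms. All heights are at most $2c$, so the sets $U_R$ are determined by the reduced sets of at most $4c+2\le k_1$ atoms. These can be found with $N^{O(c)}$ listings. The whole schedule therefore costs $N^{O(c^2)}$ operations, up to a constant factor.

Each step needs a circuit for one restriction of $F$ to $O(\sqrt N)$ variables. It is obtained recursively from the same oracle, and by interpolation once the number of variables is bounded. The running time obeys a recurrence of the same form as $T(N)$, and is at most $K'N^{O(c^2)}$ if no failure occurs. Stop the algorithm at that bound, and take $W$ to be $3N^2$ times the bound. The total failure probability is then at most $1/3$. □
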